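\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\la}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\caU}{\mathcal U}
\newcommand{\caG}{\mathcal G}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Gaussian concentration on thin sets of sites\\ and coexistence of equilibrium states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium state satisfying the Gaussian concentration bound is known to be unique. We determine the sets $V\subset\Zd$ for which it is enough to have the bound on every bounded thickening of $V$. For absolutely summable potentials they are exactly the sets of positive upper Banach density. For finite-range potentials and $d\ge2$ they are exactly the sets whose maximal number of points in a cube of side $n$ is not $O(n^{d-1})$.

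The counterexamples come from a two-sided estimate. For every summable translation-invariant Ising ferromagnet and almost every $\beta>\beta_c$, the best concentration constant of the plus phase on $V$ is comparable, uniformly in $V$, to an isoperimetric ratio. For the nearest-neighbour model this holds at every $\beta>\beta_c$ (using a recent analyticity theorem when $d\ge3$), and Schonmann's projection onto a hyperplane satisfies the bound if and only if $\beta\ne\beta_c$.
\end{abstract}

\section{Introduction}

In \cite{CR} Chazottes and Redig proved, for general single spin spaces, that a translation-invariant measure with the Gaussian concentration bound is separated from every other translation-invariant measure by a positive relative entropy density. Hence an equilibrium state with this bound is unique, as was shown for finite spin spaces in \cite{CMRU}. They also showed that if the image of one equilibrium state under a decimation, or another local renormalization map, satisfies the bound, then all equilibrium states have the same image. So one can discard most of the spins and still detect phase coexistence by a failure of concentration. In this paper we find out exactly how many can be discarded.

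Call $V\subset\Zd$ a test set if Gaussian concentration on each bounded thickening of $V$ forces an equilibrium state to be unique. For the potentials of \cite{CR}, we prove that the test sets are the sets of positive upper Banach density. For finite-range potentials in dimension $d\ge2$, a set fails to be a test set exactly when it has $O(n^{d-1})$ points in every cube of side $n$. Power-law decay gives all the exponents between $d-1$ and $d$. That these conditions suffice for uniqueness follows from the argument of \cite{CR}. Our work lies in the converse: for every other set we must exhibit coexisting phases which have Gaussian concentration on it.

This comes from our main result, which concerns Ising ferromagnets with an arbitrary summable translation-invariant coupling. Let $\kappa(V)$ be the supremum, over finite sets $A$, of $|A\cap V|$ divided by the total coupling between $A$ and its complement. At almost every $\beta>\beta_c$, the best Gaussian concentration constant of the plus phase on $V$ lies between two explicit multiples of $\kappa(V)$. The only thing required of $\beta$ is that the spontaneous magnetization be Lipschitz from the left there. For the nearest-neighbour model this is true at every $\beta>\beta_c$, by \cite{Yang} for $d=2$ and by the preprint \cite{DG} for $d\ge3$. The classification of test sets needs neither of these two results.

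On the whole lattice, Chazottes, Gallo and Takahashi \cite{CGT} showed that the nearest-neighbour plus phase satisfies the Gaussian concentration bound if and only if $\beta<\beta_c$. At very low temperature it satisfies moment and stretched-exponential bounds \cite{CCKR}. We find that its marginal on a hyperplane has Gaussian concentration at every $\beta\neq\beta_c$, in every dimension $d\ge2$. This marginal is Schonmann's projection \cite{Sch}, a standard example of a non-Gibbsian measure. To our recollection, the question of its Gaussian concentration for $d=2$ is raised in the journal version of \cite{CR}; it is not in the arXiv version, whose numbering we use. For $d=2$ the one-sided mixing estimates of \cite{BC,vES} suggest another route, through the coupling method of \cite{CCKR}. We have not seen it carried out, and it has no evident counterpart for $d\ge3$ or for general $V$.

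The proof uses only correlation inequalities. Its starting point is the idea of Lebowitz and Pfister \cite{LP}, who bounded the surface tension from below by differentiating a ratio of partition functions in $\beta$ and applying an inequality of Lebowitz \cite{Leb}. We apply this to two systems with opposite fields on $V$. We then integrate along a path on which the temperature decreases while the field is switched on, one level set at a time. Trading temperature against a homogeneous field is a classical device, see \cite{AF}. Here it is the order in which the sites receive their field that produces the $\ell^2$-norm.

Section 2 fixes the notation and recalls what we need about Gibbs measures and ferromagnets. Section 3 contains the main result and its proof. In Section 4 we classify the test sets and treat the Schonmann projection and other examples. In Section 5 sets of sites are replaced by weights.

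\section{Setting}

\subsection{Configuration space and local oscillations}

As in \cite{CR}, $S$ is a complete separable metric space of finite diameter and $\Omega=S^{\Zd}$, $d\ge1$. We write $|i|$ for the supremum norm of $i\in\Zd$, $\la_n=\{i:|i|\le n\}$, and $\mu(f)=\int f\dd\mu$. A \emph{local function} is a bounded continuous function of finitely many spins. Local functions separate probability measures. The oscillation of $f$ at the site $i$ is
\[
\delta_if=\sup\{f(\si)-f(\eta):\si_j=\eta_j\text{ for all }j\ne i\},
\]
and $\|\delta f\|_p$ is the $\ell^p$-norm of $(\delta_if)_{i\in\Zd}$.

For finite $\la$, let $s_\la(\nu|\mu)$ be the relative entropy of the marginal of $\nu$ on $\la$ with respect to that of $\mu$, and let $s_*(\nu|\mu)=\liminf_n s_{\la_n}(\nu|\mu)/|\la_n|$. For every local function $f$ of the spins in $\la$,
\begin{equation}\label{entropy}
s_\la(\nu|\mu)\ge\nu(f)-\log\mu(\e^f).
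\end{equation}

\subsection{Potentials}

Let $\caU$ be the class of translation-invariant potentials $U$ such that $U(A,\cdot)$ is a continuous function of the spins in the finite set $A$ and $\sum_{A\ni0}\|U(A,\cdot)\|_\infty<\infty$. We regard the space $S$ and the a priori probability measure on it as part of the data of $U$. The set of translation-invariant Gibbs measures, or equilibrium states, is $\caG_\tau(U)$; see \cite{Geo}. Put
\[
W_U(\la)=\sum_{A:\,A\cap\la\ne\emptyset,\ A\not\subset\la}\|U(A,\cdot)\|_\infty .
\]
Absolute summability gives $W_U(\la_n)=o(n^d)$. We denote by $\caU_\alpha$ the class of $U\in\caU$ with $W_U(\la_n)=O(n^\alpha)$. Finite-range potentials belong to $\caU_{d-1}$.

The Gibbs distribution in $\la$ with any boundary condition has a density between $\e^{-2W_U(\la)}$ and $\e^{2W_U(\la)}$ with respect to the one with free boundary condition. The same is then true of the marginal on $\la$ of any Gibbs measure. Hence
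\begin{equation}\label{boundary}
s_\la(\nu|\mu)\le4W_U(\la)\qquad\text{for }\mu,\nu\in\caG_\tau(U).
\end{equation}

\subsection{Ising ferromagnets}

A \emph{coupling} is an even function $J:\Zd\to[0,\infty)$ with $J(0)=0$ and $0<\sum_iJ(i)<\infty$. Write $J_{ij}=J(i-j)$. The ferromagnet at inverse temperature $b\ge0$ has $S=\{-1,1\}$, the uniform a priori measure, and the pair potential $U(\{i,j\},\si)=-bJ_{ij}\si_i\si_j$. In the nearest-neighbour model $J$ is the indicator of the $2d$ neighbours of the origin, and we always assume $d\ge2$ for this model.

For a finitely supported real field $h$ let $\ell_h(\si)=\sum_ih_i\si_i$. For a finite $\la$ containing the support of $h$, set $\si_j=1$ outside $\la$ and
\[
Z_\la(b,h)=\sum_{\si\in\{-1,1\}^\la}\exp\Big(b\sum_{\{i,j\}\cap\la\ne\emptyset}J_{ij}\si_i\si_j+\ell_h(\si)\Big).
\]
The corresponding expectation is $\langle\cdot\rangle_{\la,b,h}$. We use the following classical inequalities \cite{FV,GHS}.
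\begin{itemize}
\item Griffiths: for $h\ge0$, $\langle\si_i\rangle_{\la,b,h}$ is nonnegative, nondecreasing in $b$, $J$ and $h$, and nonincreasing in $\la$.
\item FKG: for every real $h$, two nondecreasing functions have nonnegative covariance.
\item GHS: for $h\ge0$, the joint cumulant of any three spins, distinct or not, is nonpositive.
\end{itemize}
As $\la\uparrow\Zd$, $\langle\cdot\rangle_{\la,b,0}$ converges to the plus phase $\mu_b^+$. This is an equilibrium state, and it stochastically dominates every Gibbs measure at the same $b$. Its image under the global spin flip is the equilibrium state $\mu_b^-$. It follows that $\langle\cdot\rangle_{\la,b,h}$ converges to
\[
\mu^+_{b,h}(\,\cdot\,)=\mu^+_b(\,\cdot\;\e^{\ell_h})/\mu_b^+(\e^{\ell_h}),
\]
which inherits the FKG and GHS inequalities. Let $m(b)=\mu^+_b(\si_0)$ and $\beta_c=\inf\{b:m(b)>0\}$.

\begin{definition}
We call $\beta>0$ \emph{regular} if $m(\beta)>0$ and
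\[
L(\beta):=\sup_{0\le b<\beta}\frac{m(\beta)-m(b)}{\beta-b}<\infty .
\]
\end{definition}

The function $m$ is bounded and nondecreasing, so it is differentiable almost everywhere, and $L$ is finite at each point of differentiability. Thus \emph{for every coupling, Lebesgue-almost every $\beta>\beta_c$ is regular}.

For the nearest-neighbour model $m$ is real analytic on $(\beta_c,\infty)$, so that every $\beta>\beta_c$ is regular. For $d=2$ this is read off from the Onsager--Yang formula \cite{Yang}
\begin{equation}\label{yang}
m(\beta)=\big(1-\sinh(2\beta)^{-4}\big)^{1/8},\qquad\beta\ge\beta_c .
\end{equation}
For $d\ge3$ the analyticity is a theorem of D'Alimonte and Gassmann \cite{DG}.

\section{Gaussian concentration bound on a set of sites and isoperimetry}

\subsection{The bound on a set of sites}

Throughout, $V$ is a nonempty subset of $\Zd$, finite or infinite.

\begin{definition}
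For a probability measure $\mu$ on $\Omega$, let $C_\mu(V)$ be the least $C\ge0$ such that
\begin{equation}\label{gcb}
\log\mu\big(\e^{f-\mu(f)}\big)\le\frac C2\|\delta f\|_2^2
\end{equation}
for all local functions $f$ of the spins in $V$, with $C_\mu(V)=\infty$ if there is none. We say that $\mu$ satisfies the Gaussian concentration bound (GCB) \emph{on} $V$ if $C_\mu(V)<\infty$, and \emph{along} $V$ if $C_\mu(V+\la_r)<\infty$ for every $r\ge0$.
\end{definition}

For $V=\Zd$ both notions are the bound of \cite{CR}. The thickening in the second one allows observables which depend on several neighbouring spins. No uniformity in $r$ is required.

\subsection{Relative entropy}

The next lemma is the argument of \cite[Theorem 3.1]{CR}, with the sum over a cube replaced by a sum over part of $V$.

\begin{lemma}\label{lem:entropy}
Let $\mu,\nu$ be translation invariant. Let $g$ be a local function of the spins in $\la_r$ with $\|\delta g\|_1\le1$ and $u:=\nu(g)-\mu(g)>0$. If $C_\mu(V+\la_r)<C<\infty$, then for every finite $A\subset\Zd$
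\[
s_{A+\la_r}(\nu|\mu)\ge\frac{u^2}{2C}\,|A\cap V|.
\]
\end{lemma}

\begin{proof}
Let $g_i$ be the translate of $g$ that depends on the spins in $i+\la_r$, and let $G=\sum_{i\in A\cap V}g_i$. Then $\|\delta G\|_\infty\le1$ and $\|\delta G\|_1\le|A\cap V|$, so $\|\delta G\|_2^2\le|A\cap V|$. Also $\nu(G)-\mu(G)=u|A\cap V|$. Apply \eqref{entropy} and \eqref{gcb} to $f=(u/C)G$.
\end{proof}

\subsection{Main result}

Given a coupling $J$, define the perimeter of a finite set $A$ and the isoperimetric ratio of $V$ by
\[
P(A)=\sum_{i\in A,\ j\notin A}J_{ij},\qquad
\kappa(V)=\sup_{0<|A|<\infty}\frac{|A\cap V|}{P(A)}\in(0,\infty].
\]
Here $P(A)>0$, because a nonempty finite set is not invariant under a nonzero translation.

\begin{theorem}\label{main}
Let $J$ be any coupling on $\Zd$, $d\ge1$, and let $\beta$ be regular. Then for every nonempty $V\subset\Zd$,
\[
\frac{m(\beta)^2}{8\beta}\,\kappa(V)\ \le\ C_{\mu_\beta^+}(V)\ \le\ \frac{5L(\beta)}{m(\beta)^2}\,\kappa(V).
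\]
In particular $\mu^+_\beta$ satisfies GCB on $V$ if and only if $\kappa(V)<\infty$. The lower bound holds whenever $m(\beta)>0$.
\end{theorem}

For the rest of this section we write $\mu=\mu_\beta^+$, $m=m(\beta)$, $L=L(\beta)$, $\kappa=\kappa(V)$ and
\[
\psi(h)=\log\mu(\e^{\ell_h}).
\]
We need four lemmas. The first is a monotonicity argument which reduces \eqref{gcb} to linear functions.

\begin{lemma}\label{lem:linear}
If $f$ is local and $h_i=\delta_if/2$, then $\log\mu(\e^{f-\mu(f)})\le\psi(h)+\psi(-h)$.
\end{lemma}

\begin{proof}
Put $\ell=\ell_h$. The functions $\varphi_\pm=(\ell\pm f)/2$ are nondecreasing. For a local function $g$, let $\mu^g$ be the probability measure with density proportional to $\e^g$ with respect to $\mu$.

Fix $t\ge0$. Both $\mu^{tf}$ and $\mu$ have a nonincreasing density with respect to $\mu^{t\ell}$, and a nondecreasing density with respect to $\mu^{-t\ell}$. By FKG for $\mu^{\pm t\ell}$, if $\varphi$ is local and nondecreasing, then both $\mu^{tf}(\varphi)$ and $\mu(\varphi)$ lie in the interval $[\mu^{-t\ell}(\varphi),\mu^{t\ell}(\varphi)]$. Since $f=\varphi_+-\varphi_-$ and $\ell=\varphi_++\varphi_-$, we get
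\[
\mu^{tf}(f)-\mu(f)\le\sum_\pm\big|\mu^{tf}(\varphi_\pm)-\mu(\varphi_\pm)\big|\le\mu^{t\ell}(\ell)-\mu^{-t\ell}(\ell).
\]
The left side is the derivative of $\log\mu(\e^{t(f-\mu(f))})$, and the right side is that of $\psi(th)+\psi(-th)$. Integrate over $[0,1]$.
\end{proof}

The difficulty is the term $\psi(-h)$, since a negative field may create large droplets of the minus phase. We compare it with $\psi(h)$ through
\[
F_\la(b,h)=\log Z_\la(b,h)-\log Z_\la(b,-h).
\]
Write $p_i=\langle\si_i\rangle_{\la,b,h}$ and $q_i=\langle\si_i\rangle_{\la,b,-h}$. Thus $p_i=q_i=1$ outside $\la$, and $\partial F_\la/\partial h_i=p_i+q_i$ for $i\in\la$.

\begin{lemma}\label{lem:diff}
Let $h\ge0$. Then $|q_i|\le p_i$ for all $i$, and $F_\la(b,h)\ge0$. If moreover $m(b)>0$ and $\kappa<\infty$, then
\begin{equation}\label{diff}
\frac{\partial F_\la}{\partial b}(b,h)\ge\frac{m(b)^2}{\kappa}\sum_{i\in V}(p_i-q_i).
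\end{equation}
\end{lemma}

\begin{proof}
We first recall the inequality of Lebowitz \cite{Leb}, with its proof by Ginibre's method \cite{Gin}. Let $\si,\si'$ be independent configurations of the systems with fields $h$ and $-h$. Put $x_i=(\si_i+\si_i')/2$ and $y_i=(\si_i-\si_i')/2$, so that $(x_i,y_i)=(1,0)$ outside $\la$. The joint weight is
\[
\exp\Big(2b\sum_{\{i,j\}\cap\la\ne\emptyset}J_{ij}(x_ix_j+y_iy_j)+2\sum_ih_iy_i\Big),
\]
a power series with nonnegative coefficients. The sum of any monomial in $(x_i,y_i)$ over the four values $(\pm1,0),(0,\pm1)$ is nonnegative. Hence every monomial has nonnegative expectation. The monomials $x_i$ and $y_i$ give $|q_i|\le p_i$. So $F_\la$ is nondecreasing in $h\ge0$, and $F_\la(b,h)\ge F_\la(b,0)=0$. The monomials $x_iy_j$ and $y_ix_j$ give
\begin{equation}\label{leb}
\langle\si_i\si_j\rangle_{\la,b,h}-\langle\si_i\si_j\rangle_{\la,b,-h}\ge|p_iq_j-p_jq_i|.
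\end{equation}

Now assume $m(b)>0$. By Griffiths' inequality $p_i\ge m(b)$. The function $v_i=1-q_i/p_i$ is nonnegative and vanishes outside $\la$, and $v_i\ge p_i-q_i$ because $p_i\le1$. The right side of \eqref{leb} equals $p_ip_j|v_i-v_j|$. Summing over pairs and decomposing $v$ into level sets, we find
\begin{align*}
\frac1{m(b)^2}\frac{\partial F_\la}{\partial b}
&\ge\sum_{\{i,j\}}J_{ij}|v_i-v_j|=\int_0^\infty P(\{v>t\})\dd t\\
&\ge\frac1\kappa\int_0^\infty|V\cap\{v>t\}|\dd t=\frac1\kappa\sum_{i\in V}v_i .\qedhere
\end{align*}
\end{proof}

In the next two lemmas $\beta$ is regular, $\kappa<\infty$, and $h\ge0$ has finite support contained in $V$. Set
\[
\theta=\frac{4\kappa}{m^2},\qquad K=L\theta,\qquad t_0=\frac m{2K}.
\]
Since $m(0)=0$ we have $L\ge m/\beta$, and so $\theta t_0\le\beta/2$. By the definition of $L$,
\begin{equation}\label{mlower}
m(\beta-\theta t)\ge m-Kt\ge m/2\qquad(0\le t\le t_0).
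\end{equation}
We denote by $(h-t)_+$ the field with values $\max(h_i-t,0)$.

\begin{lemma}\label{lem:path}
We have
\begin{equation}\label{path}
\psi(h)-\psi(-h)\ge2\sum_i\int_0^{\min(h_i,t_0)}\mu^+_{\beta-\theta t,\,(h-t)_+}(\si_i)\dd t,
\end{equation}
and consequently
\begin{equation}\label{odd}
\psi(h)-\psi(-h)\ge2m\|h\|_1-\tfrac43K\|h\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi(t)=F_\la(\beta-\theta t,(h-t)_+)$ is continuous and piecewise $C^1$ on $[0,t_0]$. By \eqref{mlower}, $\theta\,m(\beta-\theta t)^2/\kappa\ge1$. Evaluating $p_i,q_i$ at $(\beta-\theta t,(h-t)_+)$, Lemma \ref{lem:diff} gives, for all but finitely many $t$,
\begin{align*}
-\Phi'(t)&=\theta\,\frac{\partial F_\la}{\partial b}+\sum_{i:\,h_i>t}(p_i+q_i)\\
&\ge\sum_{i\in V}(p_i-q_i)+\sum_{i:\,h_i>t}(p_i+q_i)\ \ge\ 2\sum_{i:\,h_i>t}p_i .
\end{align*}
The last step uses $\{i:h_i>t\}\subset V$ and $p_i\ge q_i$. Note that the system with the negative field has disappeared from the bound. Integrate over $[0,t_0]$ and use $\Phi(t_0)\ge0$. As $\la\uparrow\Zd$ we have $\Phi(0)\to\psi(h)-\psi(-h)$, and dominated convergence gives \eqref{path}.

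By Griffiths' inequality and \eqref{mlower}, the integrand in \eqref{path} is at least $m-Kt$. So \eqref{odd} follows from
\begin{equation}\label{elementary}
2\int_0^{\min(u,t_0)}(m-Kt)\dd t\ge2mu-\tfrac43Ku^2\qquad(u\ge0).
\end{equation}
To check this, note that the left side equals $2mu-Ku^2$ if $u\le t_0$. If $u>t_0$ it equals $3m^2/(4K)$, which is the maximum of the right side.
\end{proof}

The left side of \eqref{path} is odd in $h$, so it has no second-order term. Comparing the two sides at second order therefore bounds the variance, and no information on the decay of correlations is needed.

\begin{lemma}\label{lem:var}
We have $\Var_\mu(\ell_h)\le K\|h\|_2^2$.
\end{lemma}

\begin{proof}
Let $\Gamma_b(i,j)$ be the covariance of $\si_i$ and $\si_j$ under $\mu_b^+$. Any weak limit point of $\mu^+_b$ as $b\uparrow\beta$ is a Gibbs measure at $\beta$, since the Gibbs kernels are continuous in $b$, uniformly in the boundary condition. It is therefore dominated by $\mu$. Since $L<\infty$, it has the same magnetization as $\mu$ at every site, and a monotone coupling shows that it equals $\mu$. Thus $\Gamma_b(i,j)\to\Gamma_\beta(i,j)$ as $b\uparrow\beta$.

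Apply \eqref{path} to $\eps h$, where $0<\eps\|h\|_\infty\le t_0$, and rescale the variable of integration:
\begin{equation}\label{scaled}
\psi(\eps h)-\psi(-\eps h)\ge2\eps\sum_i\int_0^{h_i}\mu^+_{\beta-\eps\theta t,\ \eps(h-t)_+}(\si_i)\dd t .
\end{equation}
The left side is $2\eps m\|h\|_1+O(\eps^3)$. Third cumulants of spins are bounded by $8$ in absolute value. So Taylor's formula gives, for every $b\ge0$ and every finitely supported field $a$,
\[
\Big|\mu^+_{b,a}(\si_i)-m(b)-\sum_j\Gamma_b(i,j)a_j\Big|\le4\|a\|_1^2 .
\]
With \eqref{mlower}, this shows that the integrand in \eqref{scaled} is at least
\[
m-\eps Kt+\eps\sum_j\Gamma_\beta(i,j)(h_j-t)_+-o(\eps),
\]
uniformly in $0\le t\le\|h\|_\infty$. All sums here are finite. The terms of order $\eps$ in \eqref{scaled} cancel. Dividing by $\eps^2$ and letting $\eps\downarrow0$, we obtain
\[
2\sum_{i,j}\Gamma_\beta(i,j)\int_0^{h_i}(h_j-t)_+\dd t\le K\|h\|_2^2 .
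\]
Integrating the derivative of $(h_i-t)_+(h_j-t)_+$ gives
\begin{equation}\label{product}
\int_0^{h_i}(h_j-t)_+\dd t+\int_0^{h_j}(h_i-t)_+\dd t=h_ih_j .
\end{equation}
As $\Gamma_\beta$ is symmetric, the preceding inequality reads $\sum_{i,j}\Gamma_\beta(i,j)h_ih_j\le K\|h\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound we may assume $\kappa<\infty$. Let $f$ be a local function of the spins in $V$, and let $h_i=\delta_if/2$. By GHS, $t\mapsto\psi(th)$ has nonpositive third derivative for $t\ge0$. With Lemma \ref{lem:var} this yields
\[
\psi(h)\le m\|h\|_1+\tfrac12\Var_\mu(\ell_h)\le m\|h\|_1+\tfrac12K\|h\|_2^2 .
\]
By Lemma \ref{lem:linear} and \eqref{odd},
\[
\log\mu(\e^{f-\mu(f)})\le2\psi(h)-\big(\psi(h)-\psi(-h)\big)\le\tfrac73K\|h\|_2^2=\tfrac7{12}K\|\delta f\|_2^2 .
\]
Hence $C_\mu(V)\le\frac76K=\frac{14}3L\kappa/m^2\le5L\kappa/m^2$.

For the lower bound assume only $m>0$, and let $C_\mu(V)<C<\infty$. Apply Lemma \ref{lem:entropy} with $\nu=\mu_\beta^-$, $r=0$ and $g=-\si_0/2$, so that $u=m$. Since $W_U(A)=\beta P(A)$, inequality \eqref{boundary} gives
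\[
\frac{m^2}{2C}|A\cap V|\le s_A(\mu_\beta^-|\mu)\le4\beta P(A)
\]
for every finite $A$. Thus $C\ge m^2\kappa/(8\beta)$.
\end{proof}

\begin{corollary}\label{cor:along}
If $\beta$ is regular and $\kappa(V)<\infty$, then $\mu_\beta^+$ and $\mu_\beta^-$ are distinct equilibrium states, and both satisfy GCB along $V$.
\end{corollary}

\begin{proof}
The ratio $\kappa$ is translation invariant and subadditive, so $\kappa(V+\la_r)\le|\la_r|\kappa(V)$. Apply Theorem \ref{main} and the spin-flip symmetry.
\end{proof}

\section{Applications: test sets for uniqueness, and projections}

\subsection{Sets with finite isoperimetric ratio}

We measure the size of $V$ by
\[
N_V(n)=\max_{i\in\Zd}|V\cap(i+\la_n)|,\qquad
\rho(V)=\inf_{n\ge1}\frac{N_V(n)}{|\la_n|},\qquad
M_\alpha(V)=\sup_{n\ge1}\frac{N_V(n)}{n^\alpha}.
\]
The number $\rho(V)$ is the upper Banach density of $V$.

For $d-1<\alpha<d$ let $J^{(\alpha)}(i)=|i|^{\alpha-2d}$, $i\ne0$. For $d\ge2$ let $J^{(d-1)}$ be the nearest-neighbour coupling. All these couplings, and all larger ones, have $\beta_c<\infty$. This follows from Griffiths' inequality together with the Peierls argument if $d\ge2$, and with Dyson's theorem \cite{Dys} if $d=1$.

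The next lemma is a lattice form of Gustin's boxing inequality \cite{Gus} and of its fractional version \cite{PS}. We include a proof.

\begin{lemma}\label{lem:box}
Let $d-1\le\alpha<d$, $\alpha>0$ and $J=J^{(\alpha)}$. There is $c=c(d,\alpha)<\infty$ such that $P(\la_n)\le cn^\alpha$ for all $n\ge1$, and for every $V$
\[
c^{-1}M_\alpha(V)\le\kappa(V)\le2^{d+2}M_\alpha(V).
\]
\end{lemma}

\begin{proof}
The bound on $P(\la_n)$ is clear for $\alpha=d-1$. For $\alpha>d-1$ and $1\le k\le n+1$, there are $O(n^{d-1})$ sites of $\la_n$ at distance $k$ from its complement, and each contributes $O(k^{\alpha-d})$. The total is $O(n^\alpha)$. Taking for $A$ the translates of $\la_n$ gives the lower bound on $\kappa(V)$.

For the upper bound fix a finite set $A$. Call a dyadic cube $Q=2^kj+\{0,\dots,2^k-1\}^d$, where $k\ge0$ and $j\in\Zd$, \emph{dense} if $|A\cap Q|>2^{-d-1}|Q|$. The points of $A$ are dense cubes, and very large cubes are not dense. So the maximal dense cubes are disjoint and cover $A$.

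Let $Q$ be one of them, with side $n$. Its dyadic parent is not dense, so $|A\cap Q|\le|Q|/2$. Hence there are at least $2^{-d-2}n^{2d}$ pairs $(i,j)$ with $i\in A\cap Q$ and $j\in Q\setminus A$. We claim that
\begin{equation}\label{cube}
\sum_{i\in A\cap Q,\ j\in Q\setminus A}J_{ij}\ge2^{-d-2}n^\alpha .
\end{equation}
If $\alpha>d-1$, this holds because each pair has $J_{ij}\ge n^{\alpha-2d}$. If $\alpha=d-1$, join $i$ to $j$ by the shortest lattice path which adjusts the coordinates in the order $1,\dots,d$. This path stays in $Q$ and contains a bond between $A$ and $Q\setminus A$. A given bond lies on at most $n^{d+1}$ of the paths, because it determines $d-1$ of the $2d$ coordinates of $(i,j)$. This proves \eqref{cube}.

Finally $|Q\cap V|\le N_V(n)\le M_\alpha(V)n^\alpha$. Summing over the maximal dense cubes and using \eqref{cube}, we get $|A\cap V|\le2^{d+2}M_\alpha(V)P(A)$.
\end{proof}

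For a general set of density zero we adapt the coupling to the set.

\begin{lemma}\label{lem:zero}
If $\rho(V)=0$, there is a coupling with $\beta_c<\infty$ and $\kappa(V)\le1$.
\end{lemma}

\begin{proof}
For $k\ge1$ choose $n_k$ with $N_V(n_k)\le2^{-k}|\la_{n_k}|$, and let $\pi_k$ be the uniform probability on $\la_{n_k}$. Define
\[
J(i)=J^{(d-1/2)}(i)+\sum_{k\ge1}2^{1-k}\pi_k(i),\qquad i\ne0 .
\]
This is a coupling, and its first term ensures $\beta_c<\infty$.

Let $\phi_0$ be the indicator of $V$, and let $\phi_k=\pi_k*\phi_{k-1}$. Convolutions commute and $\pi_k*\phi_0\le2^{-k}$, so $0\le\phi_k\le2^{-k}$ for all $k\ge0$. For finite $A$,
\begin{align*}
\sum_{i\in A}\big(\phi_{k-1}(i)-\phi_k(i)\big)
&=\sum_{i\in A}\sum_{j\in\Zd}\pi_k(i-j)\big(\phi_{k-1}(i)-\phi_{k-1}(j)\big)\\
&\le2^{1-k}\sum_{i\in A,\ j\notin A}\pi_k(i-j),
\end{align*}
since the terms with $j\in A$ cancel by antisymmetry. Summing over $k\ge1$ gives $|A\cap V|\le P(A)$.
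\end{proof}

\subsection{Test sets for uniqueness of equilibrium states}

We return to general single spin spaces.

\begin{definition}
We call $V$ a \emph{test set} for a class $\mathcal V\subset\caU$ if, whenever $U\in\mathcal V$ and $\mu\in\caG_\tau(U)$ satisfies GCB along $V$, we have $\caG_\tau(U)=\{\mu\}$.
\end{definition}

In these terms \cite[Proposition 4.1]{CR} says that $\Zd$ is a test set for $\caU$.

\begin{theorem}\label{test}
Let $V\subset\Zd$ be nonempty.
\begin{itemize}
\item[\textup{(a)}] For $d\ge1$, $V$ is a test set for $\caU$ if and only if $\rho(V)>0$.
\item[\textup{(b)}] For $d\ge1$ and $d-1<\alpha<d$, $V$ is a test set for $\caU_\alpha$ if and only if $M_\alpha(V)=\infty$.
\item[\textup{(c)}] For $d\ge2$, $V$ is a test set for the finite-range potentials in $\caU$ if and only if $M_{d-1}(V)=\infty$. The same criterion holds for $\caU_{d-1}$.
\end{itemize}
Whenever the condition fails, there is a counterexample in the class which is an Ising ferromagnet. In \textup{(c)} it is the nearest-neighbour model.
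\end{theorem}

\begin{proof}
Suppose that $\mu\ne\nu$ belong to $\caG_\tau(U)$ and that $\mu$ satisfies GCB along $V$. Since local functions separate measures, we can choose $g,r,u,C$ as in Lemma \ref{lem:entropy}. Take for $A$ a translate of $\la_n$ containing $N_V(n)$ points of $V$. By translation invariance and \eqref{boundary},
\begin{equation}\label{count}
\frac{u^2}{2C}N_V(n)\le s_{\la_{n+r}}(\nu|\mu)\le4W_U(\la_{n+r}).
\end{equation}
Hence $\rho(V)=0$, and $M_\alpha(V)<\infty$ if $U\in\caU_\alpha$. So each of the conditions is sufficient.

Conversely, if $\rho(V)=0$, take the coupling of Lemma \ref{lem:zero}. If $M_\alpha(V)<\infty$, with $\alpha=d-1$ in (c), take $J^{(\alpha)}$; by Lemma \ref{lem:box} its potential lies in $\caU_\alpha$. In both cases $\kappa(V)<\infty$ and $\beta_c<\infty$. Almost every $\beta>\beta_c$ is regular, and at any such $\beta$ Corollary \ref{cor:along} gives the counterexample.
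\end{proof}

Positive density is also the exact threshold for the two results of \cite{CR} which involve no potential, namely Theorem 3.1 and Proposition 4.2 there. Recall that a zero information distance set is a set of translation-invariant measures on which $s_*(\cdot|\cdot)$ vanishes identically.

\begin{proposition}
For nonempty $V\subset\Zd$ the following are equivalent, where \textup{(ii)} and \textup{(iii)} are required for all $S$.
\begin{itemize}
\item[\textup{(i)}] $\rho(V)>0$.
\item[\textup{(ii)}] If $\mu\ne\nu$ are translation invariant and $\mu$ satisfies GCB along $V$, then $s_*(\nu|\mu)>0$.
\item[\textup{(iii)}] A zero information distance set containing a measure with GCB along $V$ has only one element.
\end{itemize}
\end{proposition}

\begin{proof}
The first inequality in \eqref{count} does not use the potential, and it gives $s_*(\nu|\mu)\ge u^2\rho(V)/(2C)$. So (i) implies (ii), which implies (iii). If $\rho(V)=0$, the two phases in the counterexample to Theorem \ref{test}(a) form a zero information distance set by \eqref{boundary}, so (iii) fails.
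\end{proof}

\subsection{The Schonmann projection and other examples}

Let $H=\Z^{d-1}\times\{0\}$. The Schonmann projection $\mu^H_\beta$ is the marginal on $H$ of the nearest-neighbour plus phase. We view it as a translation-invariant measure on $\{-1,1\}^{\Z^{d-1}}$.

\begin{theorem}\label{schonmann}
Let $d\ge2$ and $\beta>0$. Then $\mu^H_\beta$ satisfies the Gaussian concentration bound if and only if $\beta\ne\beta_c$. For $\beta>\beta_c$ the best constant satisfies
\[
\frac{m(\beta)^2}{16\beta}\le C_{\mu_\beta^+}(H)\le\frac{5L(\beta)}{2m(\beta)^2}<\infty .
\]
For $d=2$ the upper bound equals $5/\big(2m(\beta)(\beta-\beta_c)\big)$.
\end{theorem}

\begin{proof}
If $A$ is finite and $i\in A\cap H$, the line through $i$ orthogonal to $H$ contains at least two bonds between $A$ and its complement. So $\kappa(H)\le1/2$, and the sets $H\cap\la_n$ show that $\kappa(H)=1/2$. Every $\beta>\beta_c$ is regular, by \eqref{yang} or \cite{DG}, so Theorem \ref{main} gives the two bounds. For $d=2$ the function $\sinh(2\beta)^{-4}$ is convex, so \eqref{yang} is concave on $[\beta_c,\infty)$, and therefore $L(\beta)=m(\beta)/(\beta-\beta_c)$.

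For $\beta<\beta_c$ the bound holds on all of $\Zd$ by \cite{CGT}.

At $\beta_c$ we use two known facts. First, $m(\beta_c)=0$ \cite{Yang,ADS}. Second, $\mu^+_{\beta_c}(\si_0\si_i)\ge c|i|^{1-d}$ for some $c>0$ and all $i\ne0$, by Simon's inequality \cite{Sim} and the monotonicity of \cite{MMS}. The sum of $|i|^{1-d}$ over $H\setminus\{0\}$ diverges. Hence, with $B_n=H\cap\la_n$,
\[
\frac1{|B_n|}\Var_{\mu^+_{\beta_c}}\Big(\sum_{i\in B_n}\si_i\Big)\longrightarrow\infty .
\]
If GCB held on $H$ with constant $C$, then applying \eqref{gcb} to $t\sum_{i\in B_n}\si_i$ and letting $t\to0$ would bound this quantity by $4C$.
\end{proof}

The inequality of \cite[Proposition 3.2]{CR} now applies to the projection.

\begin{corollary}
Let $d\ge2$ and $\beta>\beta_c$. For every translation-invariant $\nu$ on $\{-1,1\}^{\Z^{d-1}}$, the $(d-1)$-dimensional relative entropy density satisfies
\[
s_*(\nu|\mu_\beta^H)\ge\frac{m(\beta)^2}{5L(\beta)}\,
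\sup\Big\{\big(\nu(g)-\mu^H_\beta(g)\big)^2:\ g\text{ local},\ \|\delta g\|_1\le1\Big\}.
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:entropy} on the full lattice $\Z^{d-1}$ to $g$ or $-g$, with $C$ decreasing to the upper bound in Theorem \ref{schonmann}.
\end{proof}

Here are three more examples.
\begin{itemize}
\item[a)] \emph{Nearest-neighbour model.} For $\beta>\beta_c$, the constant $C_{\mu_\beta^+}(V)$ is comparable to $M_{d-1}(V)$, with factors depending only on $\beta$ and $d$. So the family of sets on which GCB holds is the same throughout the ordered phase. It contains every Lipschitz graph over $H$, and the union of the spheres $\{|i|=2^k\}$, $k\ge0$. It contains no union of infinitely many distinct translates of $H$, however far apart they are.

\item[b)] \emph{Dyson chains.} Let $d=1$, $J(i)=|i|^{-\gamma}$ with $1<\gamma<2$, and let $V$ be the set of perfect squares. Then $N_V(n)$ is of order $\sqrt n$, and $J=J^{(2-\gamma)}$. At a regular $\beta$, the plus phase satisfies GCB on $V$ if and only if $\gamma\le3/2$.

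\item[c)] \emph{Primes.} The primes have upper Banach density zero, while $N_V(n)$ is at least of order $n/\log n$. They form a test set in $\Z$ for every class $\caU_\alpha$, $0<\alpha<1$, but not for $\caU$.
\end{itemize}

\section{Generalization}

Instead of discarding sites one can give them different weights. Let $w:\Zd\to[0,\infty)$ be not identically zero, and let $V=\{w>0\}$. Define $C_\mu(w)$ as the least $C$ such that
\[
\log\mu(\e^{f-\mu(f)})\le\frac C2\sum_{i\in V}\frac{(\delta_if)^2}{w_i}
\]
for all local functions $f$ of the spins in $V$. Put $w(A)=\sum_{i\in A}w_i$ and $\kappa(w)=\sup_Aw(A)/P(A)$, the supremum being over nonempty finite sets.

\begin{theorem}
For every coupling, every regular $\beta$ and every such $w$,
\[
\frac{m(\beta)^2}{8\beta}\,\kappa(w)\le C_{\mu_\beta^+}(w)\le\frac{5L(\beta)}{m(\beta)^2}\,\kappa(w).
\]
\end{theorem}

\begin{proof}
We use the notation of Section 3 with $\kappa=\kappa(w)$. For the lower bound let $C_\mu(w)<C<\infty$. Apply \eqref{entropy} and \eqref{boundary} with $\nu=\mu_\beta^-$ and $f=-\frac m{2C}\sum_{i\in A}w_i\si_i$. This gives $m^2w(A)/(2C)\le4\beta P(A)$.

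For the upper bound assume $\kappa<\infty$. The level-set argument of Lemma \ref{lem:diff} gives \eqref{diff} with $\sum_iw_i(p_i-q_i)$ in place of $\sum_{i\in V}(p_i-q_i)$. Write $h_i=w_iu_i$, with $u\ge0$ finitely supported in $V$, and follow the path of fields $h_i^t=w_i(u_i-t)_+$. The proof of Lemma \ref{lem:path} gives $-\Phi'(t)\ge2\sum_{i:\,u_i>t}w_ip_i$, and hence
\[
\psi(h)-\psi(-h)\ge2\sum_iw_i\int_0^{\min(u_i,t_0)}\mu^+_{\beta-\theta t,\,h^t}(\si_i)\dd t .
\]
By \eqref{elementary} the right side is at least $2m\|h\|_1-\frac43K\sum_iw_iu_i^2$. The expansion in Lemma \ref{lem:var} gives
\[
2\sum_{i,j}\Gamma_\beta(i,j)\,w_iw_j\int_0^{u_i}(u_j-t)_+\dd t\le K\sum_iw_iu_i^2,
\]
and the left side equals $\Var_\mu(\ell_h)$ by \eqref{product} applied to $u$. We conclude as in Theorem \ref{main}, with $\|h\|_2^2$ replaced by $\sum_iw_iu_i^2=\sum_{i\in V}h_i^2/w_i$.
\end{proof}

For example, take the nearest-neighbour model and $w_i=(1+|i|)^{-\gamma}$, $\gamma\ge0$. The proof of Lemma \ref{lem:box} applies with $w(\cdot)$ in place of $|V\cap\cdot|$. Moreover $\max_iw(i+\la_n)=w(\la_n)$, which is $O(n^{d-1})$ exactly when $\gamma\ge1$. So for $\beta>\beta_c$, a bound
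\[
\log\mu^+_\beta\big(\e^{f-\mu^+_\beta(f)}\big)\le\frac C2\sum_{i\in\Zd}(1+|i|)^\gamma(\delta_if)^2
\]
holds with some finite $C$ for all local $f$ if and only if $\gamma\ge1$.

We do not know whether, for a general coupling, $\kappa(V)<\infty$ implies GCB on $V$ at every $\beta>\beta_c$ rather than at almost every one.

\end{document}
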